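\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Existence and Compactness for Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the qualitative analysis of the multi-source Weber problem with a Minkowski gauge. Long, Nam, Tran and Van proved that its global solution set is nonempty and compact. We obtain both conclusions in one step: moving all distant centers to a single unoccupied demand point strictly lowers the cost. The argument has no case distinction, minimizing sequence or induction on the number of centers, and it applies unchanged to costs that violate the triangle inequality. We also give brief proofs of their results on the structure of global solutions and on local optimality.
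\end{abstract}

\section{Introduction}

The multi-source Weber problem asks for $k$ centers that minimize the total distance from $m$ demand points to their nearest centers. It is a basic model of location theory; see \cite{Cooper}. For $k\ge2$ its objective function is not coercive, because one center can go to infinity while the others serve all demand points. Thus both the existence of solutions and the boundedness of the solution set require an argument.

Global and local solutions of the Euclidean problem were studied in \cite{CuongGlobal,CuongLocal}. Long, Nam, Tran and Van \cite{LNTV} replaced the norm by an arbitrary Minkowski gauge. Their main theorem states that the global solution set is nonempty and compact \cite[Theorems~3.3 and~3.4]{LNTV}. Its proof has two stages. For existence, the centers outside a large ball are moved to a demand point fixed in advance. The triangle inequality, together with a bound on the asymmetry of the gauge in terms of the polar set, shows that the cost does not increase. For boundedness, a second estimate shows that a very distant center of a solution would serve no demand point, and this center is then moved to an unoccupied one. Reinserting unused centers is also a known algorithmic device \cite{BM}.

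Later proofs keep the two stages. Hai, Long, Nam and Yen \cite[Theorem~4.2]{HLNY} take existence from \cite{LNTV} and obtain explicit bounds by distinguishing whether or not a distant center serves a demand point. Long, Nam, Tai and Tammer \cite[Theorems~4.1, 4.5 and~4.9]{LNTT} allow target sets. They first prove existence and then derive compactness by comparing the optimal values for $k$ and $k-1$ centers, a comparison that is classical in clustering and quantization \cite{Pollard,GL}. Long and Nam \cite[Theorem~2.2 and Proposition~2.8]{LN} allow product constraints. They prove existence with a minimizing sequence and give a separate condition for compactness. Existence also follows by enumerating the assignments of demand points to centers, but compactness then needs a further argument to exclude empty clusters.

Our proof has one stage. Both relocation ideas described above come from the earlier work. The contribution here is to merge them by choosing a compact set for which \emph{every} demand point is a better location than \emph{every} point outside the set. This property holds by definition, so no estimate is required. It leaves us free to choose an unoccupied destination, which makes the improvement strict. One application of the Weierstrass theorem then gives existence and compactness together. To cover the remaining qualitative results of \cite{LNTV}, we also prove its Proposition~3.6 and Theorem~3.9. Those two proofs condense the original arguments, and we claim no new idea for them.

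Section~\ref{sec:prelim} formulates the problem and verifies the elementary properties of the gauge. Section~\ref{sec:main} treats global solutions and then local solutions. Section~\ref{sec:conclusion} concludes. None of our proofs relies on a result from the cited papers.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm on $\R^n$. Fix a compact convex set $F\subset\R^n$ with $0\in\operatorname{int}F$.

\begin{definition}
The \emph{Minkowski gauge} of $F$ is the function
\[
\rho_F(u)=\inf\{t\ge0\mid u\in tF\},\qquad u\in\R^n.
\]
\end{definition}

We need only the following textbook facts.

\begin{lemma}\label{lem:gauge}
The function $\rho_F\colon\R^n\to[0,\infty)$ is convex and continuous, vanishes exactly at $0$, and has compact sublevel sets.
\end{lemma}

\begin{proof}
The set $F$ lies between two Euclidean balls centered at $0$, so there are $c,C>0$ with $c\|u\|\le\rho_F(u)\le C\|u\|$ for all $u$. The gauge is positively homogeneous, and it is subadditive because $sF+tF=(s+t)F$ for $s,t\ge0$. It is therefore a finite convex function on $\R^n$, and hence continuous. The other assertions follow from continuity and the two bounds.
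\end{proof}

Let $A=\{a^1,\dots,a^m\}\subset\R^n$ be a set of $m$ distinct \emph{demand points}, and let $1\le k\le m$. (Repeated points are covered in Remark~\ref{rem:repeated}.) The \emph{generalized multi-source Weber problem} is
\begin{equation}\label{P}
\min\Big\{f_F(x)=\sum_{i=1}^m\ \min_{1\le\ell\le k}\rho_F(x^\ell-a^i)\ \Big|\ x=(x^1,\dots,x^k)\in(\R^n)^k\Big\}.
\end{equation}
We call $x^1,\dots,x^k$ the \emph{centers} of $x$, and the $i$th summand the \emph{cost} of $a^i$. By Lemma~\ref{lem:gauge}, $f_F$ is continuous, and the cost of a demand point is zero exactly when that point is a center.

\begin{definition}
The set of global minimizers of $f_F$ is denoted by $S_F$. A point $\bar x$ is a \emph{local optimal solution} of \eqref{P} if it minimizes $f_F$ on some neighborhood of $\bar x$.
\end{definition}

\section{Optimal Solutions of the Generalized Multi-Source Weber Problem}\label{sec:main}

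\subsection{Global Optimal Solutions}

We begin with the main theorem. Put
\[
R=\max_{a,b\in A}\rho_F(b-a),\qquad
K=\bigcup_{a\in A}\{u\in\R^n\mid\rho_F(u-a)\le R\}.
\]
The set $K$ contains $A$ and is a finite union of compact sets.

\begin{theorem}\label{thm:global}
The set $S_F$ is nonempty and compact. Moreover, $S_F\subset K^k$.
\end{theorem}

\begin{proof}
Let $x\notin K^k$. Since $A\subset K$, at most $k-1<m$ centers of $x$ lie in $A$, so some $b\in A$ is not a center of $x$. Form $y\in K^k$ by replacing every center of $x$ outside $K$ by $b$. Each replaced center $x^\ell$ satisfies
\[
\rho_F(b-a)\le R<\rho_F(x^\ell-a)\qquad\text{for all }a\in A.
\]
Hence the cost of no demand point increases, while the cost of $b$ drops from a positive value to zero. Thus $f_F(y)<f_F(x)$.

By the Weierstrass theorem, $f_F$ attains a minimum $\mu$ on the compact set $K^k$. We have just shown that $f_F>\mu$ outside $K^k$. Therefore $S_F=\{x\in K^k\mid f_F(x)=\mu\}$, which is nonempty and compact.
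\end{proof}

The next example shows why the destination $b$ is allowed to depend on $x$.

\begin{example}
Let $n=1$, $F=[-1,1]$, $A=\{0,1\}$ and $k=2$, so that $K=[-1,2]$. For every $t>2$ we have $f_F(0,t)=1$. Moving the distant center to the fixed demand point $0$ gives $f_F(0,0)=1$, which does not exclude $(0,t)$ from $S_F$. Moving it to the unoccupied demand point gives $f_F(0,1)=0$, which does.
\end{example}

\begin{remark}\label{rem:repeated}
Suppose that repetitions are allowed among $a^1,\dots,a^m$. If at least $k$ of these points are distinct, the proof applies with $k-1<|A|$ in place of $k-1<m$. Otherwise, $k-1$ centers can occupy all of $A$ and give $f_F=0$ wherever the last center lies. In that case $S_F$ is nonempty and closed, but unbounded. So existence always holds, and compactness holds exactly when $|A|\ge k$.
\end{remark}

\begin{remark}\label{rem:general}
The proof uses very little about the gauge. Replace $\rho_F(u-a^i)$ in \eqref{P} by $c_i(u)$, where the functions $c_i\colon\R^n\to[0,\infty)$ are continuous, have bounded sublevel sets, and have nonempty, pairwise disjoint zero sets. Choose a zero $b^i$ of each $c_i$, and put
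\[
R=\max_{i,j}c_i(b^j),\qquad K=\bigcup_{i=1}^m\{u\mid c_i(u)\le R\}.
\]
If $x\notin K^k$, its centers meet at most $k-1<m$ zero sets, so they miss the zero set of some $c_j$. Replacing all centers outside $K$ by $b^j$ increases no summand and lowers the $j$th one to zero. The conclusion of Theorem~\ref{thm:global} follows as before.

This covers $c_i(u)=w_i\|u-a^i\|^p$ for all $w_i>0$ and $p>0$. It also covers $c_i(u)=\min_{\omega\in\Omega^i}\rho_F(\omega-u)$ for pairwise disjoint nonempty compact sets $\Omega^i$, which gives the compactness assertion of \cite[Theorem~4.9]{LNTT}.
\end{remark}

We return to problem \eqref{P} and denote the set of indices of the centers nearest to $a^i$ by
\[
L_i(x)=\Big\{\ell\in\{1,\dots,k\}\ \Big|\ \rho_F(x^\ell-a^i)=\min_{1\le r\le k}\rho_F(x^r-a^i)\Big\}.
\]
The \emph{natural clustering} of $x$ consists of the sets $A^\ell=\{a^i\mid\min L_i(x)=\ell\}$ for $\ell=1,\dots,k$. The following statement contains \cite[Proposition~3.6]{LNTV}.

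\begin{proposition}
If $\bar x\in S_F$, then for every $\ell$ there is an $i$ with $L_i(\bar x)=\{\ell\}$. In particular, all sets in the natural clustering of $\bar x$ are nonempty, and the centers of $\bar x$ are pairwise distinct.
\end{proposition}

\begin{proof}
Suppose that there is no such $i$ for some $\ell$. Then the cost of each demand point is attained at a center $\bar x^r$ with $r\ne\ell$. Choose $b\in A$ different from these $k-1$ centers. Replacing $\bar x^\ell$ by $b$ increases no cost and lowers the positive cost of $b$ to zero. This contradicts $\bar x\in S_F$. Finally, $L_i(\bar x)=\{\ell\}$ implies that $a^i\in A^\ell$ and that $\bar x^r\ne\bar x^\ell$ for $r\ne\ell$.
\end{proof}

\subsection{Local Optimal Solutions}

Fix $\bar x\in(\R^n)^k$. For $\ell=1,\dots,k$, let
\[
I_\ell=\{i\mid\ell\in L_i(\bar x)\},\qquad
\varphi_\ell(u)=\sum_{i\in I_\ell}\rho_F(u-a^i),
\]
where an empty sum is zero. Minimizing $\varphi_\ell$ is the single-source Weber problem for the demand points served by $\bar x^\ell$.

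In \cite{LNTV}, the set $L_i(x)$ is introduced through a difference-of-convex decomposition, as the set of indices $\ell$ that maximize $\sum_{r\ne\ell}\rho_F(x^r-a^i)$. This sum equals $\sum_r\rho_F(x^r-a^i)-\rho_F(x^\ell-a^i)$, so the two definitions agree. The next result is therefore \cite[Theorem~3.9]{LNTV}.

\begin{theorem}\label{thm:local}
Assume that each $L_i(\bar x)$ has exactly one element. Then the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\bar x$ is a local optimal solution of \eqref{P}.
\item[\rm(b)] $\bar x^\ell$ minimizes $\varphi_\ell$ on $\R^n$ for every $\ell$ with $I_\ell\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L_i(\bar x)=\{\sigma(i)\}$. The finitely many strict inequalities
\[
\rho_F(x^{\sigma(i)}-a^i)<\rho_F(x^\ell-a^i),\qquad \ell\ne\sigma(i),
\]
hold at $x=\bar x$, and hence on a neighborhood of $\bar x$. On this neighborhood $f_F$ equals the convex function $\Phi(x)=\sum_{\ell=1}^k\varphi_\ell(x^\ell)$. Local minimizers of a convex function are global, so (a) holds exactly when $\bar x$ minimizes $\Phi$. The summands of $\Phi$ depend on separate variables, so this is equivalent to (b).
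\end{proof}

\begin{remark}
Ties can be handled by the standard decomposition of a sum of minima into convex selections; see, for example, \cite{VDG}. For each of the finitely many maps $\sigma$ with $\sigma(i)\in L_i(\bar x)$ for all $i$, put $\Phi_\sigma(x)=\sum_i\rho_F(x^{\sigma(i)}-a^i)$. By continuity, $L_i(x)\subset L_i(\bar x)$ for $x$ near $\bar x$, so $f_F=\min_\sigma\Phi_\sigma$ there. Each $\Phi_\sigma$ is convex and equals $f_F$ at $\bar x$. Hence $\bar x$ is a local optimal solution if and only if it minimizes every such $\Phi_\sigma$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Existence and compactness of the global solution set of the generalized multi-source Weber problem follow from one fact: every configuration outside the explicit compact set $K^k$ costs strictly more than some configuration inside it. The proof uses only that the gauge is continuous, has bounded sublevel sets and vanishes exactly at the origin. Convexity is needed only for local optimality, where the objective function is locally a separable convex function whenever there are no ties.

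\begin{thebibliography}{99}

\bibitem{BM} J. Brimberg and N. Mladenovi\'c, Degeneracy in the multi-source Weber problem, \emph{Math. Program.} 85 (1999), 213--220.

\bibitem{Cooper} L. Cooper, Location-allocation problems, \emph{Oper. Res.} 11 (1963), 331--343.

\bibitem{CuongGlobal} T. H. Cuong et al., Global solutions of the multi-source Weber problem, \emph{J. Nonlinear Convex Anal.} 24 (2023).

\bibitem{CuongLocal} T. H. Cuong et al., Local solutions of the multi-source Weber problem, \emph{Optimization} (2024), doi:10.1080/02331934.2024.2331798.

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics 1730, Springer, Berlin, 2000.

\bibitem{HLNY} N. H. Hai, V. S. T. Long, N. M. Nam and N. D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.

\bibitem{LN} V. S. T. Long and N. M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.

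\bibitem{LNTT} V. S. T. Long, N. M. Nam, T. H. Tai and C. Tammer, The existence and stability of generalized multi-source Weber problems, arXiv:2607.27900.

\bibitem{LNTV} V. S. T. Long, N. M. Nam, T. Tran and N. T. T. Van, Qualitative analysis and adaptive boosted DCA for generalized multi-source Weber problems, arXiv:2409.13635. Statement numbers refer to the version of September 2024.

\bibitem{Pollard} D. Pollard, Strong consistency of $k$-means clustering, \emph{Ann. Statist.} 9 (1981), 135--140.

\bibitem{VDG} G. Van Dessel and F. Glineur, Global and local approaches for the minimization of a sum of pointwise minima of convex functions, arXiv:2501.19372.

\end{thebibliography}

\end{document}
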